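\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\RS}{\mathcal{R}_S}
\newcommand{\SG}{\widehat{\bm\Sigma}_G}
\newcommand{\SH}{\widehat{\bm\Sigma}_H}

\begin{document}

\title{Moments of Second-Order Systems by Substitution of the
Signal Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheng and Ionescu proved that the moments of a second-order linear system
are encoded by the unique solutions of two quadratic Sylvester equations.
We give a simpler proof of the full theorem. Substituting the generator
matrix for the Laplace variable solves the equations in one line, and one
polynomial division identifies the result with the moments. Simple,
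repeated and complex interpolation points are treated together, without
canonical forms, derivative recurrences, contour integrals or a first-order
realization. Two-sided moment matching follows in a few more lines. An
example shows that the two-sided reduced model, unlike the Sylvester
solutions, is not unique.
\end{abstract}

\section{Introduction}

Vibrating structures, RLC networks and linearized power grids obey
differential equations of order two. With one input and one output, the
model is
\begin{equation}\label{sys}
\bm\Sigma:\quad M\ddot x+D\dot x+Kx=Bu,\quad y=C_1\dot x+C_0x,
\end{equation}
where $M,D,K\in\RR^{n\times n}$, $B\in\RR^n$ and
$C_0,C_1\in\RR^{1\times n}$. Put
\[
P(s):=Ms^2+Ds+K,\qquad C(s):=C_1s+C_0.
\]
The transfer function $W(s)=C(s)P(s)^{-1}B$ has its finite poles in
\[
\Omega:=\{s\in\mathbb C\mid \det P(s)=0\}.
\]
Moment matching looks for a smaller model of the same form that shares
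prescribed Taylor coefficients of $W$.

For first-order systems, the link between these coefficients and Sylvester
equations is developed in \cite{GVV,Astolfi}, and two-sided matching in the
time domain is treated in \cite{Ionescu}. Second-order Sylvester equations
with diagonal interpolation data appear in \cite{CSL}, and interpolation by
projection for general structured systems is studied in \cite{BG}.

The main theorem of Cheng and Ionescu \cite[Theorem~1]{CI}, on which their
reduced models rest, characterizes the moments of \eqref{sys} at points of
any multiplicity. Their proof has three stages. One lemma handles diagonal
generators. Another handles a Jordan block, using a three-term recurrence
for the derivatives of $P^{-1}$ and a change of basis. Unique solvability
is then obtained by triangularization and induction.

The closest alternative we know is due to Simpson-Porco, Astolfi and
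Scarciotti \cite[Theorem~3]{SAS}. For first-order systems, they expand the
output of the Sylvester solution in moments, using a contour integral, a
Jordan decomposition and the residue theorem. To reach
\cite[Theorem~1]{CI} from there, one must still pass to a realization of
dimension $2n$ and show that the expansion can be inverted.

This paper avoids expanding in moments at all. We substitute the generator
matrix $S$ for $s$ in the product $W=CP^{-1}B$. Substitution respects
products, which gives existence, uniqueness and the identity
$C_0\Pi+C_1\Pi S=LW(S)$ together. Division by the characteristic polynomial
of $S$ then shows that $LW(S)$ carries exactly the moments. The only
outside facts used are Cramer's rule and the Cayley--Hamilton theorem.

\paragraph*{Contributions w.r.t.\ earlier work}
The contribution is the short proof, and its ingredients are classical.
Solving linear matrix equations by substituting a matrix into a matrix
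function is a method of Hautus \cite{Hautus}, see also
\cite[Theorem~9.6]{TSH}. Lemma~\ref{lem:mom} is a row version of the fact
that $f(S)$ encodes the values of $f$ on the spectrum of $S$
\cite[Chapter~1]{Higham}. For scalar first-order systems, the formula of
\cite{SAS} is the spectral expansion of $LW(S)$. None of these results, and
no result of \cite{CI}, is assumed below.

Section~\ref{sec:pre} defines moments and substitution.
Section~\ref{sec:mom} states the main theorem, whose entire proof is
Appendices A--C. The remaining material is not needed for that proof.
Section~\ref{sec:two} applies the theorem to two-sided matching,
Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

\paragraph*{Notation}
For a square matrix $S$, we write $\sigma(S)$ for its spectrum,
$\chi_S(s):=\det(sI-S)$, and $m_S(\lambda)\ge0$ for the multiplicity of
$\lambda$ as a root of $\chi_S$. The ring of real rational functions with
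no pole in $\sigma(S)$ is $\RS$.

\section{Preliminaries}\label{sec:pre}

Fix a matrix $S\in\RR^{\nu\times\nu}$.

\subsection{Moments of a Rational Function}

\begin{defn}[\cite{Astolfi,CI}]
The moments of $f\in\RS$ at $\sigma(S)$ are the $\nu$ numbers
\[
\frac{(-1)^k}{k!}f^{(k)}(\lambda),\qquad
\lambda\in\sigma(S),\quad 0\le k<m_S(\lambda).
\]
\end{defn}

As in \cite{CI}, a matrix is in \emph{one-to-one relation} with the moments
if, once the signal generator is fixed, each determines the other.

\subsection{Substitution of a Matrix}

Write $f\in\RS$ as $a/b$, with real polynomials $a,b$ and no root of $b$ in
$\sigma(S)$. Up to a nonzero constant, $b(S)$ is a product of invertible
factors $S-\beta I$, so we may set $f(S):=a(S)b(S)^{-1}$. Since polynomials
in $S$ commute, $f\mapsto f(S)$ is well defined and preserves sums and
products.

\begin{defn}
Let $U\in\RS^{p\times q}$, and let $X\in\RR^{q\times\nu}$ have rows $X_j$.
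Then $U*X\in\RR^{p\times\nu}$ is the matrix whose $i$th row is
$\sum_j X_jU_{ij}(S)$.
\end{defn}

In words, $s$ acts as right multiplication by $S$. For constant matrices
$A_k$, a scalar $f\in\RS$ and a row $L$, the definition gives
\begin{equation}\label{poly}
\Big(\sum_kA_ks^k\Big)*X=\sum_kA_kXS^k,\qquad f*L=Lf(S).
\end{equation}

\section{Moments and Moment Matching}\label{sec:mom}

\subsection{Moments of Second-Order Systems}

Two observations are needed. The first says that substitution respects
products.

\begin{lem}\label{lem:prod}
For matrices $U,V$ over $\RS$ and a real matrix $X$ of compatible sizes,
$U*(V*X)=(UV)*X$.
\end{lem}

See Appendix~A for the proof. The second says that a single observable row
retains all the moments.

\begin{lem}\label{lem:mom}
Let $L\in\RR^{1\times\nu}$ with $(L,S)$ observable, and let $f,g\in\RS$.
Then $Lf(S)=Lg(S)$ if and only if $f$ and $g$ have the same moments at
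$\sigma(S)$.
\end{lem}

See Appendix~B for the proof. Together they give \cite[Theorem~1]{CI}, with
the two relations in closed form.

\begin{thm}\label{thm:main}
Let $S,Q\in\RR^{\nu\times\nu}$, $L\in\RR^{1\times\nu}$ and $R\in\RR^\nu$,
with $(L,S)$ observable and $(Q,R)$ controllable.
\begin{enumerate}
\item If $\sigma(S)\cap\Omega=\emptyset$, then
\begin{equation}\label{syl1}
M\Pi S^2+D\Pi S+K\Pi=BL
\end{equation}
has exactly one solution $\Pi\in\RR^{n\times\nu}$. It satisfies
\[
C_0\Pi+C_1\Pi S=LW(S),
\]
and this row is in one-to-one relation with the moments of $W$ at
$\sigma(S)$.
\item If $\sigma(Q)\cap\Omega=\emptyset$, then
\begin{equation}\label{syl2}
Q^2\Upsilon M+Q\Upsilon D+\Upsilon K=RC_0+QRC_1
\end{equation}
has exactly one solution $\Upsilon\in\RR^{\nu\times n}$. It satisfies
\[
\Upsilon B=W(Q)R,
\]
and this column is in one-to-one relation with the moments of $W$ at
$\sigma(Q)$.
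\end{enumerate}
\end{thm}

The proof is in Appendix~C. It allows $M$ to be singular.

\begin{rem}\label{rem:herm}
The relation is easy to invert. Expand $C_0\Pi+C_1\Pi S$ in the basis
$L,LS,\dots,LS^{\nu-1}$, with coefficients $h_0,\dots,h_{\nu-1}$. Then
$h(s):=\sum_kh_ks^k$ satisfies $Lh(S)=LW(S)$. By Lemma~\ref{lem:mom}, $h$
is the Hermite interpolation polynomial of $W$ at $\sigma(S)$.
\end{rem}

\begin{rem}
Equations \eqref{sol} and \eqref{out} of Appendix~C hold unchanged for
several inputs and outputs, and over $\mathbb C$. If $Sz=\lambda z$, then
$f(S)z=f(\lambda)z$, and hence
$(C_0\Pi+C_1\Pi S)z=(W*L)z=W(\lambda)Lz$. This and its transpose give the
tangential version of the theorem, \cite[Theorem~7]{CI}.
\end{rem}

\subsection{Reduced Models Achieving Moment Matching}

Consider a model with $\xi(t)\in\RR^\nu$,
\begin{equation}\label{red}
F_2\ddot\xi+F_1\dot\xi+F_0\xi=Gu,\qquad \psi=H_1\dot\xi+H_0\xi.
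\end{equation}
Let $\widehat W$ be its transfer function and $\widehat\Omega$ the zero set
of $\det(F_2s^2+F_1s+F_0)$. The family $\SG$ of \cite{CI} consists of the
models with
\begin{equation}\label{famG}
\begin{aligned}
F_2S^2+F_1S+F_0&=GL,\\
H_0+H_1S&=C_0\Pi+C_1\Pi S,
\end{aligned}
\end{equation}
and the family $\SH$ of those with
\begin{equation}\label{famH}
Q^2F_2+QF_1+F_0=RH_0+QRH_1,\quad G=\Upsilon B.
\end{equation}

\begin{pro}[\cite{CI}]\label{pro:fam}
Under the hypotheses of Theorem~\ref{thm:main}, a model in $\SG$ with
$\sigma(S)\cap\widehat\Omega=\emptyset$ has the moments of $W$ at
$\sigma(S)$. A model in $\SH$ with $\sigma(Q)\cap\widehat\Omega=\emptyset$
has the moments of $W$ at $\sigma(Q)$.
\end{pro}
\begin{proof}
In each case, $I_\nu$ solves the corresponding Sylvester equation of
\eqref{red}. Applying Theorem~\ref{thm:main} to both systems gives
$L\widehat W(S)=H_0+H_1S=LW(S)$ in the first case and
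$\widehat W(Q)R=G=W(Q)R$ in the second. Now use Lemma~\ref{lem:mom}.
\end{proof}

\section{Two-Sided Moment Matching}\label{sec:two}

Suppose that $T:=\Upsilon\Pi$ is nonsingular, and write
$(A_2,A_1,A_0):=(M,D,K)$. The two models of \cite[Theorem~2]{CI} are
\begin{align}
F_i&=T^{-1}\Upsilon A_i\Pi,\ \ G=T^{-1}\Upsilon B,\ \ H_j=C_j\Pi,
\label{modG}\\
F_i&=\Upsilon A_i\Pi T^{-1},\ \ G=\Upsilon B,\ \ H_j=C_j\Pi T^{-1}.
\label{modH}
\end{align}

\begin{thm}\label{thm:two}
Assume the hypotheses of both parts of Theorem~\ref{thm:main}. Assume also
that $T$ is nonsingular and that $\widehat P(s):=\Upsilon P(s)\Pi$ is
nonsingular on $\sigma(S)\cup\sigma(Q)$.
\begin{enumerate}
\item Model \eqref{modG} lies in $\SG$, and model \eqref{modH} lies in
$\SH$.
\item The two models are equivalent, and their transfer function
$\widehat W$ has the moments of $W$ at both $\sigma(S)$ and $\sigma(Q)$.
\item At each $\lambda\in\sigma(S)\cup\sigma(Q)$, the error $W-\widehat W$
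vanishes to order at least $m_S(\lambda)+m_Q(\lambda)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~D. The third statement is the Hermite property of
projections, and its proof adapts the error factorization of \cite{BG}. For
$Q=S$, it shows that the moments of $W'$ are matched too, as in
\cite[Theorem~6]{CI}.

In \cite[Theorem~2]{CI}, each model is also called the unique two-sided
match in its family. Section~\ref{sec:ex} shows that this fails when $F_1$
and $F_2$ are free. The next result settles the case in which only $G$ is
free.

\begin{pro}\label{pro:uni}
In the setting of Theorem~\ref{thm:two}, fix $F_2,F_1,H_1$ as in
\eqref{modG}, and put
\[
N(s):=F_2(s^2I-S^2)+F_1(sI-S),\qquad \phi:=\det N.
\]
A model in $\SG$ with these parameters and
$\sigma(Q)\cap\widehat\Omega=\emptyset$ has the moments of $W$ at
$\sigma(Q)$ if and only if $\phi(Q)(TG-\Upsilon B)=0$. In particular,
\eqref{modG} is the only such match if $\phi$ has no root in $\sigma(Q)$.
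\end{pro}
\begin{proof}
The model has the matrix polynomial $P_G:=N+GL$ and the transfer function
$W_G:=C\Pi P_G^{-1}G$. Let $G_0:=T^{-1}\Upsilon B$, $\Delta:=G-G_0$ and
$d:=\det P_G$. From $P_{G_0}=P_G-\Delta L$ we get
\[
P_G^{-1}G-P_{G_0}^{-1}G_0=P_{G_0}^{-1}\Delta\,(1-LP_G^{-1}G),
\]
where $1-LP_G^{-1}G=\det(I-P_G^{-1}GL)=\phi/d$. Hence
$W_G-\widehat W=f\phi/d$, with $f:=C\Pi P_{G_0}^{-1}\Delta$.

Now $f$ is the transfer function of \eqref{modG} with its input vector
replaced by $\Delta$. Multiplying \eqref{syl2} on the right by $\Pi$ shows
that $T$ solves the analogue of \eqref{syl2} for that system. Thus
$f(Q)R=T\Delta$ by Theorem~\ref{thm:main}, and
\[
(W_G-\widehat W)(Q)R=d(Q)^{-1}\phi(Q)T\Delta.
\]
Since $\widehat W$ has the moments of $W$ at $\sigma(Q)$, the claim follows
from Lemma~\ref{lem:mom} for $(R^\top,Q^\top)$.
\end{proof}

\section{Example}\label{sec:ex}

Take two damped oscillators, with $M=D=I_2$, $K=\operatorname{diag}(1,2)$,
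$B^\top=C_0=[\,1\ \ 1\,]$ and $C_1=0$. Then
\[
W(s)=\frac1{s^2+s+1}+\frac1{s^2+s+2}.
\]

To illustrate substitution, let
$S=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and
$L=[\,1\ \ 0\,]$. Since $S^2=-I$, the rows of $\Pi=(P^{-1}B)*L$ are
$LS^{-1}=[\,0\ \ {-1}\,]$ and $L(S+I)^{-1}=[\,\frac12\ \ {-\frac12}\,]$.
Remark~\ref{rem:herm} gives $h(s)=\frac12-\frac32s$, and indeed
$W(\pm\mathrm i)=\frac12\mp\frac32\mathrm i$.

For two-sided matching, let instead $\nu=1$, $S=0$ and $Q=L=R=1$. Then
$\Pi=[\,1\ \ \frac12\,]^\top$, $\Upsilon=[\,\frac13\ \ \frac14\,]$ and
$T=\frac{11}{24}$. For $0<\alpha<2$, the member of $\SG$ with $F_2=\alpha$,
$F_1=2-\alpha$, $G=\frac{14}{11}$ and $H_1=0$ has the transfer function
\[
\widehat W_\alpha(s)=\frac{21}{11\alpha s^2+11(2-\alpha)s+14}.
\]
These functions are stable and pairwise distinct, and all of them satisfy
\[
\widehat W_\alpha(0)=\tfrac32=W(0),\qquad
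\widehat W_\alpha(1)=\tfrac7{12}=W(1).
\]
Only $\alpha=1$ gives \eqref{modG}. The same functions arise in $\SH$ from
the same $F_2,F_1,H_1$ and $H_0=\frac{36}{11}$. So neither family has a
unique two-sided match, even up to equivalence.

\section{Conclusion}\label{sec:con}

The Sylvester characterization of second-order moments follows from a
product rule for substitution and one polynomial division. The same two
facts yield the one-sided and two-sided reduced models. The proof of
Theorem~\ref{thm:main} never uses the degrees of $P$ and $C$, so it applies
equally to systems of any order.

\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:prod}}

The $i$th row of $U*(V*X)$ is
\[
\sum_{j,k}X_kV_{jk}(S)U_{ij}(S)=\sum_kX_k\,(UV)_{ik}(S),
\]
which is the $i$th row of $(UV)*X$. \qed

\subsection{Proof of Lemma~\ref{lem:mom}}

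Write $f-g=a/b$ with no root of $b$ in $\sigma(S)$, and divide:
$a=q\chi_S+r$ with $\deg r<\nu$. The moments of $f$ and $g$ agree exactly
when $a$ vanishes to order at least $m_S(\lambda)$ at every
$\lambda\in\sigma(S)$, that is, when $r=0$. On the other hand,
$\chi_S(S)=0$ gives
\[
Lf(S)-Lg(S)=Lr(S)\,b(S)^{-1}.
\]
This also vanishes exactly when $r=0$, because observability means that
$L,LS,\dots,LS^{\nu-1}$ are linearly independent. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By \eqref{poly}, equation \eqref{syl1} reads $P*\Pi=B*L$. Since $\det P$
has no root in $\sigma(S)$, Cramer's rule shows that $P^{-1}$ has entries
in $\RS$. By Lemma~\ref{lem:prod}, the maps $X\mapsto P*X$ and
$X\mapsto P^{-1}*X$ are inverse to each other. So \eqref{syl1} has exactly
one solution,
\begin{equation}\label{sol}
\Pi=(P^{-1}B)*L,
\end{equation}
and
\begin{equation}\label{out}
C_0\Pi+C_1\Pi S=C*\Pi=(CP^{-1}B)*L=W*L.
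\end{equation}
As $W$ is scalar, this row is $LW(S)$. By Lemma~\ref{lem:mom}, it
determines the moments of $W$ at $\sigma(S)$ and is determined by them.

For the second statement, use the observable pair $(R^\top,Q^\top)$ in
place of $(L,S)$. The transpose of \eqref{syl2} then reads
$P^\top*\Upsilon^\top=C^\top*R^\top$. As above, its only solution is
$\Upsilon^\top=(CP^{-1})^\top*R^\top$, and
$(\Upsilon B)^\top=W*R^\top=R^\top W(Q^\top)$. Lemma~\ref{lem:mom} applies
again. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Multiply \eqref{syl1} on the left by $T^{-1}\Upsilon$, and \eqref{syl2} on
the right by $\Pi T^{-1}$. This gives the first equations of \eqref{famG}
and \eqref{famH} for \eqref{modG} and \eqref{modH}, respectively. The
second equations hold by definition.

The change of coordinates $\xi\mapsto T\xi$, with the state equation
multiplied by $T$, turns \eqref{modG} into \eqref{modH}. For both models,
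$\widehat W=C\Pi\widehat P^{-1}\Upsilon B$ and $\widehat\Omega$ is the zero
set of $\det\widehat P$. Proposition~\ref{pro:fam} now gives the second
statement.

For the third, observability provides a polynomial column $v$ with
$v*L=I_\nu$. By Lemma~\ref{lem:prod},
\[
(B-P\Pi v)*L=B*L-P*\Pi=0.
\]
By Lemma~\ref{lem:mom}, $\chi_S$ divides every entry of $B-P\Pi v$. The
same argument for the transpose of \eqref{syl2} gives a polynomial row $w$
such that $\chi_Q$ divides every entry of $C-w\Upsilon P$. The matrix
$Z:=P^{-1}-\Pi\widehat P^{-1}\Upsilon$ has no pole in
$\sigma(S)\cup\sigma(Q)$, and it satisfies $ZP\Pi=0$ and $\Upsilon PZ=0$.
Therefore
\[
W-\widehat W=CZB=(C-w\Upsilon P)\,Z\,(B-P\Pi v)
\]
is $\chi_Q\chi_S$ times a function with no pole in
$\sigma(S)\cup\sigma(Q)$. \qed

\end{document}
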